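# Anomaly Detection with the Fewest Probes of the Anomalous Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes is anomalous and must be located by probing at most $K<M$ processes at a time. Observations have a known density $g$ at the anomalous process and $f$ elsewhere, with a log-likelihood ratio of finite variance. Cohen and Zhao minimized the detection time in this model. We minimize the *exposure*, the expected number of probes that fall on the anomalous process itself. As the error probability approaches zero, the least exposure converges to a finite limit, which we express exactly through the all-time maxima of $M$ independent likelihood ratios. A strategy that always leaves a most probable process unprobed never exceeds this limit. One such strategy is the second branch of Cohen and Zhao's DGF policy. With threshold $-\log c$, its exposure is within $O(c)$ of the least possible at its error probability. Under a uniform prior the limit equals $(1+\frac12+\dots+\frac1{M-1})/D(g\|f)$ plus a nonnegative term bounded in $M$. We also find the least first-order delay compatible with bounded exposure, and the largest probability of locating an anomaly unnoticed when each probe may alert it. The exact limit extends to non-identical processes and to several anomalies, provided the possible anomalous sets are the bases of a matroid and the prior has product form.

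***Index Terms***— Anomaly detection, active hypothesis testing, search by elimination, index policies, matroids.

## I. Introduction

We study the search for one anomalous process among $M$. As in Cohen and Zhao [1], the processes are called cells and the anomalous one is the target. Up to $K$ cells are probed at a time. A probe returns an independent sample with density $g$ if the cell holds the target and $f$ otherwise. The usual aim is to locate the target reliably in the least time. We ask how often the target itself must be probed, and we call the expected number of such probes the *exposure*.

This count matters when probing a normal cell is harmless and probing the target is not. A probe may warn an intruder, pass data to a compromised host, or load a cracked component.

### A. A Question Raised by the DGF Policy

The DGF policy of [1] ranks the cells by their sums of log-likelihood ratios (LLRs). For $K<M$ it has two branches. If $D(g\|f)\ge D(f\|g)/(M-1)$, it probes ranks $1,\dots,K$. Otherwise it probes ranks $2,\dots,K+1$, and so finds the target by clearing the other cells.

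In [1] the second branch serves only to save time, but it has a side effect. Once the target leads for good, it is never probed again. By [1, Lemma 7], the exposure therefore stays bounded as the error probability vanishes.

It is not clear in advance that leaving the leader alone is best for exposure. While a normal cell leads, the target is among the cells being probed, and a few probes of the leader might end that period sooner. We show that such probes never pay for themselves.

### B. Main Results

Let $R_1,\dots,R_M$ be independent copies of the all-time maximum of the likelihood ratio of a normal cell, and let $\pi$ be the prior. As the error probability vanishes, the least exposure tends to

$$V(\pi)=\frac1\kappa\,\mathbf E\Big[\sum_{m}\pi_mR_m-\max_m\pi_mR_m\Big],$$

where $\kappa$ depends only on $f$ and $g$. This follows from a nonasymptotic inequality. The exposure of any strategy, plus the mean of $V$ at its final posterior, is at least $V(\pi)$. Equality holds exactly for the strategies that always leave a most probable cell unprobed (Theorem 1).

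Under a uniform prior, $D(g\|f)V$ lies between the $(M-1)$th harmonic number and that number plus a constant (Theorem 2). The second branch of DGF is also the fastest strategy of bounded exposure to first order, whichever divergence is larger (Theorem 3). A tilted version of it approaches the exact maximum of the probability of locating a target without alerting it (Theorem 4).

For several targets we find the exact limit when the possible target sets are the bases of a matroid and the prior has product form (Theorem 5). This covers a known number of targets and allows non-identical cells. For an arbitrary family of target sets, bounded exposure is possible if and only if no set in the family contains another (Theorem 6).

### C. Related Work

Active hypothesis testing goes back to Chernoff [2], and Keener [3] studied its second-order efficiency. The model of [1] has been extended to heterogeneous cells [4] and switching costs [5]. In the cost-aware formulation of [6], actions have positive costs that do not depend on the hypothesis, and the optimal cost grows like the logarithm of the inverse error probability. In our problem the cost depends on the hypothesis and the optimum stays bounded.

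Exact results for time or accuracy are available for Brownian observations. Following the leader is not optimal for every prior [7]. It is optimal from the uniform prior [8], and both it and following the runner-up are optimal over a fixed horizon [9]. Our criterion is different, and our results hold for general $f$ and $g$ and for several probes at a time.

Reducing the number of observations on the inferior of two treatments is a classical aim [10]. For $M=2$, our problem at zero error is the infinite-horizon form of Feldman's two-armed bandit [11], which Keener [12] solved in terms of ladder variables. Rodman [13] extended Feldman's result to many arms. A bandit player who pulls one arm at a time needs to find only one good arm, whereas our searcher must clear every normal cell.

The form of $V$ comes from the prevailing-charge argument for the Gittins index [14], [15], and especially from its matroid version by Gupta, Jiang, Scully and Singla [16]. Under the measure in which all cells are normal, our single-target problem resembles running all but one of $M$ independent Markov chains to completion. The chains in [16] are absorbed. Ours never are, and their expected total cost is infinite, so we verify the formula directly. With several targets this reduction to independent chains is unavailable, and we condition on all targets but one. The role of cocircuits in that step parallels their role in ascending matroid auctions [17]. To our knowledge, the least exposure has not been determined before for $M>2$.

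### D. Organization

Section II states the problem. Section III treats one target and Section IV treats several. Section V gives examples and Section VI concludes. All proofs are in Section VII.

## II. System Model and Problem Formulation

### A. System Model

The target occupies cell $\theta\in\{1,\dots,M\}$, with prior probabilities $\pi_m>0$. The densities $f$ and $g$ are distinct and mutually absolutely continuous. The LLR $\ell=\log(g/f)$ has finite variance under both.

A strategy $\Gamma=(\tau,\delta,\boldsymbol\phi)$ consists of a stopping time $\tau$ that is finite almost surely, a decision $\delta$, and a selection rule. The set $\phi(n)$ probed at time $n$ has at most $K$ cells, where $1\le K<M$. It may depend on earlier observations and on independent randomization.

Let $N_m(n)$ be the number of probes of cell $m$ up to time $n$, and let $S_m(n)$ be the sum of their LLRs. The posterior is $p_m(n)\propto\pi_me^{S_m(n)}$.

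### B. Objective

The error probability is $P_e(\Gamma)=\mathbf P(\delta\ne\theta)$. The exposure and its least value at error level $\epsilon$ are

$$X(\Gamma)=\mathbf E\,N_\theta(\tau),\qquad X^*(\epsilon)=\inf\{X(\Gamma):P_e(\Gamma)\le\epsilon\}.$$

**Definition 1.** A *leader* is a cell of largest posterior probability. A strategy is *sparing* if, almost surely, it leaves at least one current leader unprobed at every time before it stops.

### C. Notations

Let $s(k)$ be the sum of $k$ i.i.d. LLRs, with $s(0)=0$. Subscripts $f$ and $g$ indicate the sampling density. Under $f$, let $Z=e^{\ell}$ and $R=\sup_{k\ge0}e^{s(k)}$, taken independent. For independent copies $R_m$ of $R$, define

$$\kappa=\mathbf E(1-ZR)^+,\qquad V(x)=\frac1\kappa\,\mathbf E\Big[\sum_mx_mR_m-\max_mx_mR_m\Big].\tag{1}$$

The bracket is the sum of all terms but the largest, and Lemma 1 shows that it is integrable. By the Wiener–Hopf factorization, $\kappa$ is Lorden's $L$-number [18], although we do not need this fact.

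Let $\rho$ be the supremum over $z\ge0$ of the mean overshoot, under $g$, when $s$ first exceeds $z$. Lorden's inequality [19] gives $\rho\le\mathbf E_g[(\ell^+)^2]/D(g\|f)$.

We write $H(p)$ for entropy in nats, $h_n=\sum_{k=1}^n1/k$, and $\psi(q)=q(2-\log q)$. The function $\psi$ is concave and increasing on $[0,1]$, with $\psi(0)=0$.

## III. The Elimination Policy

### A. The Policy

Let $m^{(i)}(n)$ be the cell with the $i$th largest index $\log\pi_m+S_m(n)$, with ties broken arbitrarily. Fix $c\in(0,1)$. The elimination policy $\Gamma_c$ selects

$$\phi(n+1)=\{m^{(2)}(n),\dots,m^{(K+1)}(n)\}.\tag{2}$$

It stops when the largest index exceeds the second largest by at least $-\log c$, and it declares $m^{(1)}(\tau)$. Under a uniform prior this is the second branch of DGF, now used for all $f$ and $g$.

### B. Performance Analysis

**Theorem 1 (least exposure).**

(a) Every strategy satisfies
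$$X(\Gamma)\ge V(\pi)-\mathbf E\,V(p(\tau)),$$
with equality if and only if it is sparing. In particular, every sparing strategy has $X(\Gamma)\le V(\pi)$.

(b) $X^*(\epsilon)$ increases to $V(\pi)$ as $\epsilon\downarrow0$.

(c) For every $c\in(0,1)$, the policy $\Gamma_c$ stops almost surely, $P_e(\Gamma_c)\le(M-1)c$, and
$$0\le X(\Gamma_c)-X^*\big(P_e(\Gamma_c)\big)\le\frac{(3+2\rho)(M-1)}{D(g\|f)}\,c .$$
These bounds also hold for any other sparing strategy with the same stopping and decision rules.

*Proof:* See Appendices A and B. The main step shows that a probe of cell $j$ lowers the mean of $V$ by at most $p_j$, which is the expected exposure of that probe. The two amounts are equal unless $j$ is the only leader. ∎

The value $V$ can be read as the price in an ascending auction. The leader waits while the other cells try to outbid it. The target is therefore probed until its index passes the highest value that any normal cell ever reaches. Lemma 4 identifies $V$ with the mean of this passage time, which leads to the following bounds.

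**Theorem 2 (size of the least exposure).** For every positive probability vector $p$,
$$H(p)\le D(g\|f)\,V(p)\le H(p)+2(1+\rho)\big(1-\max_mp_m\big).\tag{3}$$
If $p$ is uniform on $M$ cells, then
$$h_{M-1}\le D(g\|f)\,V(p)\le h_{M-1}+\rho.\tag{4}$$

*Proof:* See Appendix B. ∎

As $M\to\infty$, the lower bound in (4) exceeds the entropy $\log M$ by Euler's constant. Section V shows that this lower bound cannot be improved.

**Theorem 3 (delay at bounded exposure).** As $c\to0$,
$$\mathbf E(\tau\mid\Gamma_c)\sim\frac{-(M-1)\log c}{K\,D(f\|g)}.$$
Every family of strategies with $P_e=O(c)$ and $X=o(-\log c)$ has an expected delay of at least $1-o(1)$ times this value.

*Proof:* See Appendix C. ∎

### C. Comparison with the DGF Policy and the Chernoff Test

Take a uniform prior. If $D(g\|f)<D(f\|g)/(M-1)$, then DGF coincides with $\Gamma_c$. The Chernoff test, as described in [1], is then also sparing. Theorem 1(c) applies to both, so the least exposure costs no delay to first order.

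If $D(g\|f)>D(f\|g)/(M-1)$, the optimal rate in [1] is $D(g\|f)+(K-1)D(f\|g)/(M-1)$. By Theorem 3, no strategy of bounded exposure attains it. Bounded exposure multiplies the least delay, to first order, by
$$1+\frac1K\Big(\frac{(M-1)D(g\|f)}{D(f\|g)}-1\Big).$$
Additional probes reduce this factor and leave $V$ unchanged. With $K=M-1$ and equal divergences, the factor is below two.

### D. A Target That Can Be Alerted

Suppose each probe of the target alerts it with probability $1-\beta\in(0,1)$, independently of everything else. The search succeeds if the decision is correct and no alert has occurred. The success probability is
$$P_s(\Gamma)=\mathbf E\big[\beta^{N_\theta(\tau)}\mathbf 1\{\delta=\theta\}\big].$$
Let $\tilde R,\tilde R_1,\dots,\tilde R_M$ be independent copies of $\sup_k\beta^ke^{s(k)}$ under $f$.

**Theorem 4.**
$$\sup_\Gamma P_s(\Gamma)=\frac{\mathbf E\max_m\pi_m\tilde R_m}{\mathbf E\tilde R}.\tag{5}$$
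Apply rule (2) to the indices $\log\pi_m+S_m(n)+N_m(n)\log\beta$. Stop when some posterior probability reaches $1-c$, and declare that cell. This strategy has $P_e\le c$, and its success probability is within $c$ of (5).

*Proof:* See Appendix D. ∎

## IV. Extension to Multiple Anomalous Processes

Now $\theta$ is a set of cells from a known family $\mathcal B$ with at least two members, each of positive prior probability. An error means $\delta\ne\theta$.

### A. Known Number of Anomalous Processes

Let $\mathcal B$ be the family of bases of a matroid of rank $L$ on the cells. Examples are all $L$-subsets, one cell from each of $L$ subnets, and the spanning trees of a graph whose edges are the cells. Assume that $\pi(\theta)\propto\prod_{i\in\theta}w_i$ with all $w_i>0$, and that $1\le K\le M-L$.

Cell $i$ may have its own pair $(f_i,g_i)$ satisfying the assumptions of Section II, and a damage weight $b_i>0$. The exposure is
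$$X=\mathbf E\sum_{i\in\theta}b_iN_i(\tau).$$
Define $R_i$ and $\kappa_i$ from $(f_i,g_i)$ as in (1), and put $\gamma_i=b_i/\kappa_i$.

For an $(L-1)$-subset $J$ of a basis, let $C_J$ be the set of cells $i\notin J$ with $J\cup\{i\}\in\mathcal B$. Summing over all such $J$, define
$$V_{\mathcal B}=\sum_J\frac{\mathbf P(J\subset\theta)}{\sum_{i\in C_J}w_i}\;\mathbf E\Big[\sum_{i\in C_J}\gamma_iw_iR_i-\max_{i\in C_J}\gamma_iw_iR_i\Big].\tag{6}$$

The elimination policy now gives cell $i$ the index $\log(\gamma_iw_i)+S_i(n)$. At each time it finds a basis $B(n)$ of largest total index and probes the $K$ cells of largest index outside $B(n)$. It stops when some basis has posterior probability at least $1-c$, and it declares that basis. When the $\gamma_i$ differ, $B(n)$ need not be the most probable basis.

**Theorem 5.** For every $c\in(0,1)$, this policy stops almost surely and has $P_e\le c$ and $X\le V_{\mathcal B}$. Every strategy satisfies
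$$X(\Gamma)\ge V_{\mathcal B}-L\tbinom M2\big(\max_i\gamma_i\big)\,\psi\big(P_e(\Gamma)\big).$$
Hence $X^*(\epsilon)\to V_{\mathcal B}$ as $\epsilon\to0$.

*Proof:* See Appendix E. ∎

**Corollary 1.** Let the cells be identical with $b_i=1$, and let all $L$-subsets be equally likely. The policy then probes ranks $L+1,\dots,L+K$, which is the rule $\phi_f$ of the DGF($L$) policy in [1]. Moreover,
$$L\,h_{M-L}\le D(g\|f)\,V_{\mathcal B}\le L\,(h_{M-L}+\rho),$$
and Theorem 3 holds for this policy with $M-L$ in place of $M-1$.

*Proof:* Each $C_J$ has $M-L+1$ cells, and $\sum_J\mathbf P(J\subset\theta)=L$. So the bounds follow from (4). The delay is treated in Appendix C. ∎

For $L=M/2$ the least exposure is of order $M\log M$, although the entropy of $\theta$ is at most $M\log2$.

### B. Unknown Number of Anomalous Processes

Let the cells be identical with $b_i=1$, and let $\mathcal B$ and the prior be arbitrary.

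**Theorem 6.** $X^*(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if no member of $\mathcal B$ properly contains another. If $B'\subsetneq B$ are both in $\mathcal B$, then
$$X^*(\epsilon)\ge(1-o(1))\,\frac{\pi(B)\log(1/\epsilon)}{D(g\|f)}.$$

*Proof:* See Appendix F. ∎

In particular, bounded exposure is impossible in the model of [1] in which the number of targets is known only to lie between $1$ and some $L\ge2$.

## V. Examples

Both examples have one target and a uniform prior.

*Exponential observations.* Let $f$ and $g$ be exponential with rates $\lambda_f>\lambda_g$. Put $r=\lambda_f/\lambda_g$ and $u=1-1/r$. Under $g$, the overshoot of $s$ over any level $z\ge0$ is exponential with mean $r-1$. A change of measure gives $\mathbf P(\log R>z)=e^{-z}/r$. Lemma 4 and Wald's identity then give
$$V=\frac1{r-1-\log r}\left[\sum_{k=1}^{M-1}\frac{1-u^k}k+(r-1)\Big(1-\frac{u^{M-1}}M\Big)\right].$$
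The sum is the mean level to be passed, and $u^{M-1}/M$ is the probability that the passage time is zero. The table lists values of this formula.

| | $M=2$ | $M=5$ | $M=100$ | $M=1000$ |
|---|---|---|---|---|
| $r=2$ | 4.07 | 7.78 | 17.87 | 25.39 |
| $r=5$ | 1.09 | 1.82 | 3.17 | 4.13 |

Here $\rho=r-1$ tends to zero as $r\to1$, so the lower bound in (4) is best possible for every $M$.

*Gaussian observations with alerts.* Let $f=\mathcal N(0,1)$, $g=\mathcal N(\mu,1)$, $D=\mu^2/2$ and $\beta=e^{-\eta}$. Then $\mathbf E(\beta Z)^\alpha=1$ for $\alpha=1+\eta/D$. The Cramér–Lundberg estimate [20, Ch. XII] shows that $t^\alpha\mathbf P(\tilde R>t)$ has a positive finite limit as $t\to\infty$. The largest success probability (5) is therefore of order $M^{-\eta/(D+\eta)}$ as $M\to\infty$. Guessing without probing gives $M^{-1}$.

## VI. Conclusion

The rule of never probing the leader was introduced in [1] to save time in one range of parameters. We have shown that it minimizes the limiting exposure for all parameters, and we have computed the minimum, also for product priors on the bases of a matroid. We have not found the exact optimum at a fixed positive error probability, or the exact limit for other priors on several targets.

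## VII. Appendix

### A. A Conservation Law

We use a single-target model that is general enough for Theorems 1, 4 and 5. There are $M\ge2$ cells. Cell $j$ has densities $f_j,g_j$ and a weight $b_j>0$, and $\beta\in(0,1]$ is fixed. Any set of cells, possibly empty, may be probed at each time.

Let $Z_j=\beta g_j(y)/f_j(y)$ with $y\sim f_j$. Let $R_j$ be the supremum over $k\ge0$ of the product of the first $k$ of a sequence of independent copies of $Z_j$. We take all the $Z_j$ and $R_j$ to be independent.

The products form a nonnegative supermartingale that tends to zero. Hence the supremum is attained, $\mathbf P(R_j=1)>0$, and
$$\mathbf P(R_j\ge r)\le1/r,\qquad R_j\overset{d}{=}\max(1,Z_jR_j).\tag{7}$$
Since $\mathbf P(Z_j<1)>0$, the constant $\kappa_j=\mathbf E(1-Z_jR_j)^+$ is positive. Put $\gamma_j=b_j/\kappa_j$ and
$$U(x)=\mathbf E\Big[\sum_j\gamma_jx_jR_j-\max_j\gamma_jx_jR_j\Big].$$
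The state and the accumulated cost are
$$x_j(n)=p_j(n)\beta^{N_j(n)},\qquad\xi(n)=b_\theta\sum_{0\le k<N_\theta(n)}\beta^k.$$
In this appendix a leader is a cell that maximizes $\gamma_jx_j(n)$, and "sparing" refers to these leaders. For identical cells with $b_j=\beta=1$, we have $U=V$, $x=p$ and $\xi=N_\theta$.

**Lemma 1.** Let $p$ be a probability vector, let $q=1-\max_jp_j$, and let $0\le x\le p$ coordinatewise. Then $0\le U(x)\le A\psi(q)$, where $A=\binom M2\max_j\gamma_j$.

*Proof:* The sum of all terms but the largest is at most the sum of the pairwise minima. In each pair, one coordinate of $x$ is at most $q$ and the other is at most $1$. By (7) and independence,
$$\mathbf E\min(x_jR_j,x_kR_k)\le\int_0^\infty\min(1,q/r)\min(1,1/r)\,dr=\psi(q).\qquad∎$$

**Lemma 2.** Let $x$ be positive, and let $x'$ be $x$ with $x_j$ replaced by $x_jZ_j$. Then
$$U(x)-\mathbf E\,U(x')\le b_jx_j,$$
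with equality if and only if $\gamma_jx_j\le\gamma_kx_k$ for some $k\ne j$.

*Proof:* Put $t=\gamma_jx_j$, $Y=tZ_jR_j$ and $G=\max_{k\ne j}\gamma_kx_kR_k$. The sum of all terms but the largest equals $\min(tR_j,G)$ plus a quantity that does not involve cell $j$. By (7),
$$U(x)-\mathbf E\,U(x')=\mathbf E\big[\min(\max(t,Y),G)-\min(Y,G)\big]=\mathbf E\big(\min(t,G)-Y\big)^+.\tag{8}$$
This is at most $\mathbf E(t-Y)^+=t\kappa_j=b_jx_j$.

If $\gamma_kx_k\ge t$ for some $k\ne j$, then $G\ge t$ because $R_k\ge1$, and equality holds. Otherwise the independent events $\{G<t\}$ and $\{Y<t\}$ have positive probability, and the inequality is strict. ∎

**Lemma 3.** Every strategy satisfies
$$\mathbf E\,\xi(\tau)+\mathbf E\,U(x(\tau))\ge U(\pi),$$
with equality if and only if it is sparing. A sparing selection rule that is run forever has $\mathbf E\,\xi(\infty)\le U(\pi)$.

*Proof:* Consider one probe of cell $j$, conditionally on the past. Its expected cost is $p_jb_j\beta^{N_j}=b_jx_j$. Write $\Lambda=g_j/f_j$. The observation has density $(p_j\Lambda+1-p_j)f_j$. The new state is obtained by multiplying $x_j$ by $\beta\Lambda$ and dividing all coordinates by $p_j\Lambda+1-p_j$.

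Since $U$ is homogeneous of degree one, the conditional mean of $U$ at the new state is $\mathbf E\,U(x')$. By Lemma 2, the probe raises the mean of $\xi+U$ by a nonnegative *slack*. The slack is zero unless $j$ is the only leader.

When several cells are probed at once, reveal their observations one by one. The ratio of the coordinates of two cells not yet revealed does not change. So if some leader is left unprobed, every slack at that time is zero. If all leaders are probed, reveal them first. With positive probability, each of them but the last has $\beta\Lambda<1$. The last is then the only leader, so the expected slack is positive.

Regard stopping as probing the empty set from then on. For every $n$,
$$\mathbf E\,\xi(n)+\mathbf E\,U(x(n))=U(\pi)+\mathbf E[\text{total slack up to time }n].$$
The last claim of the lemma follows from $U\ge0$. For the first claim, let $n\to\infty$. The cost and the total slack converge monotonically, and $U(x(n))$ is bounded by Lemma 1. ∎

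Since $\mathbf E[1-\max_jp_j(\tau)]\le P_e$, Lemmas 1 and 3 and Jensen's inequality give
$$\mathbf E\,\xi(\tau)\ge U(\pi)-A\psi(P_e).\tag{9}$$

### B. Proofs of Theorems 1 and 2

Write $D=D(g\|f)$ and fix a positive probability vector $p$. To break ties, give the cells independent uniform labels $W_j$ and compare pairs lexicographically. Say that cell $m$ *wins* if $(p_mR_m,W_m)$ is the largest of the $M$ pairs.

Let $s$ be an independent LLR walk under $g$. Define $T_m$ as the first $k\ge0$ at which $(p_me^{s(k)},W_m)$ exceeds $(p_jR_j,W_j)$ for every $j\ne m$.

**Lemma 4.** $V(p)=\sum_mp_m\mathbf E\,T_m$.

*Proof:* Fix $y>0$ and put $u(x)=\kappa^{-1}\mathbf E\min(xR,y)$. The computation (8) with $G=y$ gives $u(x)=x+\mathbf E\,u(xZ)$ for $x\le y$. Also $u(x)=y/\kappa$ for $x\ge y$.

Let $T$ be the first $k$ with $xe^{s(k)}>y$. Iterating the identity and changing measure,
$$u(x)=\mathbf E_f\sum_{k<T\wedge n}xe^{s(k)}+\mathbf E_f\,u\big(xe^{s(T\wedge n)}\big)=x\,\mathbf E_g(T\wedge n)+\mathbf E_f\,u\big(xe^{s(T\wedge n)}\big).$$
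The function $u$ is bounded, $u(0+)=0$, and $s\to-\infty$ under $f$. So the last term tends to $(y/\kappa)\mathbf P(xR>y)$, and
$$x\,\mathbf E_gT=\kappa^{-1}\mathbf E[xR;\ xR\le y].$$
If $T$ is defined with $\ge y$, the same argument gives this formula with the event $\{xR<y\}$.

Given the labels and $(R_j)_{j\ne m}$, the time $T_m$ is of one of these two kinds, with $x=p_m$ and $y=\max_{j\ne m}p_jR_j$. Hence
$$p_m\mathbf E\,T_m=\kappa^{-1}\mathbf E[p_mR_m;\ m\text{ does not win}].$$
Summing over $m$ proves the lemma. ∎

*Proof of Theorem 2, lower bounds:* Wald's identity gives $D\,\mathbf E\,T_m=\mathbf E\,s(T_m)$. Let $\mathcal G_m$ be generated by $(R_j,W_j)_{j\ne m}$. Changing measure from $g$ to $f$,
$$\mathbf E\big[e^{-s(T_m)}\mid\mathcal G_m\big]=\mathbf P(m\text{ wins}\mid\mathcal G_m).\tag{10}$$
Put $q_m=\mathbf P(m\text{ wins})$, so that $\sum_mq_m=1$. Jensen's inequality gives $D\,\mathbf E\,T_m\ge-\log q_m$. Therefore
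$$D\,V(p)\ge-\sum_mp_m\log q_m\ge H(p).$$

If $p$ is uniform, the pairs $(R_j,W_j)$ are i.i.d. and have no atoms. The right side of (10) is then the minimum of $M-1$ independent uniform variables. Minus the logarithm of this minimum has mean $h_{M-1}$. Applying Jensen's inequality conditionally on $\mathcal G_m$ gives $D\,\mathbf E\,T_m\ge h_{M-1}$.

*Upper bounds:* Let $z_m=\log\max_{j\ne m}(p_jR_j/p_m)$. If $z_m<0$, then $T_m=0$. Otherwise $T_m$ is at most the time at which $s$ first exceeds $z_m$. Thus
$$D\,\mathbf E\,T_m\le\mathbf E[z_m+\rho;\ z_m\ge0].$$
By (7), $\mathbf P(z_m\ge z)\le\min\{1,(1-p_m)e^{-z}/p_m\}$. Integrating this bound gives two estimates:
$$p_mD\,\mathbf E\,T_m\le(1+\rho)(1-p_m),\qquad p_mD\,\mathbf E\,T_m\le p_m(1+\rho-\log p_m).$$
Use the first for one leader and the second for all other cells. This proves (3).

If $p$ is uniform, $z_m$ is the maximum of $M-1$ independent variables, each stochastically smaller than a standard exponential. Hence $\mathbf E\,z_m\le h_{M-1}$, which proves (4). ∎

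*Proof of Theorem 1:* Part (a) is Lemma 3. The policy $\Gamma_c$ is sparing, and it stops almost surely by Appendix C, which uses only Lemma 3.

Consider any sparing strategy with the stopping and decision rules of $\Gamma_c$, and let $\epsilon$ be its error probability. At time $\tau$, each cell other than the leader has posterior probability at most $c$. So $\epsilon\le(M-1)c$. Together with (a) and (9), this proves (b).

For the same reason, $H(p(\tau))\ge(1-\max_mp_m(\tau))\log(1/c)$. By (a) and (3), the exposure of this strategy is at most
$$V(\pi)-\epsilon\log(1/c)/D.$$

Now let $\Gamma$ have error probability $\epsilon'\le\epsilon$. Fano's inequality gives $\mathbf E\,H(p(\tau))\le\epsilon'\log((M-1)/\epsilon')+\epsilon'$. By (a) and (3),
$$X(\Gamma)\ge V(\pi)-\frac1D\Big[\epsilon'\log\frac{M-1}{\epsilon'}+(3+2\rho)\epsilon'\Big].$$
The bracket increases with $\epsilon'$, so we may replace $\epsilon'$ by $\epsilon$. The gap in (c) is therefore at most
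$$\frac1D\Big[\epsilon\log\frac{(M-1)c}\epsilon+(3+2\rho)\epsilon\Big].$$
This expression increases with $\epsilon$ on $[0,(M-1)c]$. Its value at the right endpoint is the stated bound. ∎

### C. Proof of Theorem 3

We treat $L$ targets among identical cells, which also covers Corollary 1. When $L=1$, put $w_i=\pi_i$. Fix the true set $\theta$, and write $d=D(f\|g)$ and $I=Kd/(M-L)$.

*Lower bound.* We use the standard change-of-measure inequality [21, Lemma 1]. If $P_e=O(c)$ and $\theta'\ne\theta$ is another possible target set, then
$$D(g\|f)\sum_{i\in\theta\setminus\theta'}\mathbf E_\theta N_i(\tau)+d\sum_{j\in\theta'\setminus\theta}\mathbf E_\theta N_j(\tau)\ge(1-o(1))\log\frac1c.\tag{11}$$
The left side is the divergence between the laws of the stopped data under $\theta$ and $\theta'$. The right side bounds the divergence between the laws of $\mathbf 1\{\delta=\theta\}$ from below.

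Obtain $\theta'$ by exchanging one target for a normal cell $j$. If $X=o(-\log c)$, then (11) gives $d\,\mathbf E_\theta N_j(\tau)\ge(1-o(1))\log(1/c)$. Summing over the $M-L$ normal cells and using $\sum_jN_j(\tau)\le K\tau$ gives $\mathbf E_\theta\tau\ge(1-o(1))\log(1/c)/I$.

*Upper bound.* Run the selection rule forever. Let $s_i(k)$ be the sum of the first $k$ LLRs of cell $i$, and put $v_i(n)=\log w_i+s_i(N_i(n))$. Fix $0<\eta<I/3$ and define
$$Q=\max_i|\log w_i|+\max_{i\in\theta}\sup_k\big(-s_i(k)\big)+\max_{j\notin\theta}\sup_k\big(|s_j(k)+kd|-\eta k\big).$$
The supremum of a random walk with negative drift and finite variance has finite mean [22], so $\mathbf E_\theta Q<\infty$. At all times,
$$v_i\ge-Q\quad(i\in\theta),\qquad|v_j+dN_j|\le\eta N_j+Q\quad(j\notin\theta).\tag{12}$$

Call a time *irregular* if the $L$ spared cells are not the targets. At such a time some target is not spared. The best unspared cell, which is probed, then has index at least $-Q$. By (12), it is either a target or a normal cell with $N_j\le2Q/(d-\eta)$. The number $Y$ of irregular times therefore satisfies
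$$Y\le\sum_{i\in\theta}N_i(\infty)+(M-L)\Big(1+\frac{2Q}{d-\eta}\Big).$$
The total number of probes of targets has finite mean, by Lemma 3 for $L=1$ and by Step 2 of Appendix E in general. Hence $\mathbf E_\theta Y<\infty$.

Fix $n$ and two normal cells $j$ and $k$. Suppose that $j$ is probed and $k$ is not at a regular time up to $n$. Just before that probe $v_j\ge v_k$, so (12) gives $d(N_j-N_k)\le2\eta n+2Q$. After the last such time, or from the start if there is none, $N_j-N_k$ can grow only at irregular times. Thus
$$N_j(n)-N_k(n)\le(2\eta n+2Q)/d+1+Y.$$
At each regular time $K$ normal cells are probed, so some normal cell $j$ has $N_j(n)\ge Kn/(M-L)-Y$. By (12), for every target $i$ and every normal cell $k$,
$$v_i(n)-v_k(n)\ge(I-3\eta)n-4Q-d(1+2Y).$$
The stopping rules of Sections III-A and IV-A are both met once all these differences reach $\log\binom ML-\log c$. Hence
$$\mathbf E_\theta\tau\le\frac{-\log c+O(1)}{I-3\eta},$$
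where the $O(1)$ term does not depend on $c$. Let $c\to0$ and then $\eta\to0$. ∎

### D. Proof of Theorem 4

Apply Appendix A to identical cells with $b_j=1-\beta$. Then $R_j=\tilde R_j$ and $\xi=1-\beta^{N_\theta}$.

We have $\mathbf E\tilde R\le\sum_k\beta^k<\infty$. Taking means in the second relation of (7) gives $\mathbf E\tilde R=\beta\,\mathbf E\tilde R+\kappa_j$, so $\gamma_j=1/\mathbf E\tilde R$. It follows that
$$U(x)=\sum_jx_j-F(x),\qquad\text{where }F(x)=\frac{\mathbf E\max_jx_j\tilde R_j}{\mathbf E\tilde R}.$$
Since $\mathbf E\,\xi(\tau)=1-\mathbf E\sum_jx_j(\tau)$, Lemma 3 becomes $\mathbf E\,F(x(\tau))\le F(\pi)$, with equality for sparing strategies.

Now $P_s=\mathbf E\,x_\delta(\tau)$ and $\max_jx_j\le F(x)\le\sum_jx_j$. So every strategy has $P_s\le F(\pi)$, and every sparing strategy has
$$P_s\ge F(\pi)-\mathbf E\sum_{j\ne\delta}x_j(\tau)\ge F(\pi)-P_e.$$

The strategy in the theorem is sparing, and it remains to show that it stops. Run its selection rule forever. If the target is probed infinitely often, then $S_\theta\to\infty$ while the other sums stay bounded above, so $p_\theta\to1$.

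Otherwise, every cell probed infinitely often is normal, and its index tends to $-\infty$. If two or more cells were probed finitely often, such cells would eventually hold ranks one and two. This is impossible, because rank two is always probed. So every normal cell is probed infinitely often, and again $p_\theta\to1$. ∎

### E. Proof of Theorem 5

*Step 1: reduction to one target.* Each target $i$ corresponds to exactly one set $J=\theta\setminus\{i\}$. Writing $i_J$ for the element of $\theta\setminus J$, we obtain
$$X=\sum_J\mathbf P(J\subset\theta)\,\mathbf E\big[b_{i_J}N_{i_J}(\tau)\mid J\subset\theta\big].\tag{13}$$
Given $J\subset\theta$, the cell $i_J$ is a single target in $C_J$, with prior proportional to $w_i$. The cells of $J$ are anomalous, and all other cells outside $C_J$ are normal. Their observations therefore act as randomization independent of $i_J$.

Each conditional problem is thus an instance of Appendix A with $\beta=1$. Let $U_J$ be its value of $U$ at the prior. Then (6) reads $V_{\mathcal B}=\sum_J\mathbf P(J\subset\theta)U_J$. If $|C_J|=1$, then $U_J=0$, and a sparing rule never probes that cell.

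The conditional problem has a decision rule whose error probability is at most $\epsilon_J=\mathbf P(\delta\ne\theta\mid J\subset\theta)$. The weights $\mathbf P(J\subset\theta)/L$ sum to one, and the weighted average of the $\epsilon_J$ is $P_e$. Now (9), (13) and the concavity of $\psi$ give the lower bound.

*Step 2: the policy is sparing in every conditional problem.* The leaders of the conditional problem are the cells of largest index in $C_J$. We show that $B(n)$ contains one of them.

Let $e$ be such a leader, and suppose $e\notin B(n)$. The set $C_J$ is the complement of the span of $J$. The unique circuit in $B(n)\cup\{e\}$ must contain another element $e'$ of $C_J$, since otherwise $e$ would lie in that span. Replacing $e'$ by $e$ in $B(n)$ gives a basis. By the maximality of $B(n)$, the index of $e'$ is at least that of $e$. So $e'$ is a leader, and it is not probed.

Lemma 3 and (13) now show that the policy has exposure at most $V_{\mathcal B}$, even when it is run forever.

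*Step 3: the policy stops.* Run it forever, and let $F$ be the set of cells probed finitely often. By Step 2, $\theta\subseteq F$ almost surely. The indices outside $F$ tend to $-\infty$, so eventually every cell in $F$ outranks every cell outside it. From then on $B(n)\subseteq F$, because a cell of $B(n)\setminus F$ could be exchanged for a cell of $\theta$ with a larger index.

If $F\ne\theta$, then $|F|>L$, and the best cell outside $B(n)$ lies in $F$ at all large times. That cell is probed, which contradicts the definition of $F$. So every normal cell is probed infinitely often. Every other basis contains a normal cell, and hence the posterior probability of $\theta$ tends to one. ∎

### F. Proof of Theorem 6

If $B'\subsetneq B$, apply (11) with $\theta=B$, $\theta'=B'$ and $c=\epsilon$. The second sum is empty, and the stated bound follows.

Conversely, suppose that no member of $\mathcal B$ contains another. At each time, take a most probable set $B(n)$ and probe one uniformly chosen cell outside it.

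Fix the true set $\theta$ and another member $\theta'$. Let $Y(n)$ be the square root of the posterior odds of $\theta'$ against $\theta$. Under $\theta$, a probe of a cell in exactly one of the two sets multiplies the conditional mean of $Y$ by $r=\int\sqrt{fg}<1$. Other probes leave $Y$ unchanged.

When $B(n)=\theta'$, we have $Y(n)\ge1$, and the probe falls in the nonempty set $\theta\setminus\theta'$ with probability at least $1/M$. The conditional mean of $Y$ then drops by at least $(1-r)/M$. Since $Y$ is a nonnegative supermartingale, the expected number of times with $B(n)=\theta'$ is at most $MY(0)/(1-r)$.

Targets are probed only when $B(n)\ne\theta$, so the rule has finite exposure when run forever. Eventually $B(n)=\theta$ at all times, so every normal cell is probed infinitely often. Each $\theta'\ne\theta$ contains a normal cell, and hence the posterior probability of $\theta$ tends to one. Stopping when the largest posterior probability reaches $1-\epsilon$ gives $P_e\le\epsilon$, with exposure bounded uniformly in $\epsilon$. ∎
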